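# Counting the Local Solutions of Sparse Penalized Regression with Random Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a non-convex penalty, the population version of a penalized regression problem can have many local solutions, and any of them may become the target of inference. We ask how many there are and how many predictors they use between them. When the predictor covariance has eigenvalues in $[\ell,L]$ and the effective sparsity is $s$, both questions have answers free of the dimension $p$. Once the penalty is concave enough to break convexity, the local solutions have in the worst case $e^{\Theta(s)}$ supports, whose union has size $\exp\{\Theta(\log^2 s)\}$. For SCAD and MCP with $a\sqrt{\ell L}<1$, we find the exact constant in the last exponent. The count carries over to sparse local solutions of the sample problem under the usual condition $N\gtrsim s\log p$. The bound on the union carries over when also $N\gtrsim s^2$. Below that order, every noise predictor can be selected by some sparse local solution. As an application, we give simultaneous confidence intervals for regular local solutions, with a critical value that does not grow with $p$.

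**Keywords:** confidence interval; local solution; non-convex penalty; random design; variable screening

## 1 Introduction

Non-convex penalties such as SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) reduce the shrinkage bias of the LASSO, but they can create several local minimizers. Yu, Yin, Lu and Liu (2020) showed that inference remains possible. They call any local solution of the population problem a *population penalized parameter*. For fixed $p$, they construct confidence intervals for the one near the computed estimate, and they leave the theory for growing $p$ open. Since the algorithm and the data decide which target is reached, one would like to know how large the collection of targets is.

Existing theory mostly bounds distances. Zhang and Zhang (2012) and Wang, Kim and Li (2013) control the distance between sparse local solutions, or from such a solution to the oracle estimator. Loh and Wainwright (2015, 2017) give error bounds for all stationary points, and conditions for uniqueness, when the curvature of the loss offsets the concavity of the penalty. Without uniqueness, a distance bound leaves $p^{O(s)}$ candidate supports and excludes no predictor. For the $\ell_0$ penalty, every subset least squares fit is indeed a local minimizer (Nikolova, 2013).

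Closer to our question, Schneider and Ewald (2017) describe the predictors that the LASSO can select as the response varies. Atamtürk and Gómez (2020) give rules that discard predictors absent from global $\ell_0$ solutions. We know of no published dimension-free bound on the supports of all local solutions in the non-convex regime.

We study the population problem

$$\min_{\beta\in\mathbb R^p}\ \tfrac12E(Y-X^T\beta)^2+\sum_{j=1}^pP_\lambda(|\beta_j|)\tag{1}$$

and its sample average approximation (SAA), based on $N$ independent copies of $(X,Y)$,

$$\min_{\beta\in\mathbb R^p}\ \frac1{2N}\|\mathbf y-\mathbf X\beta\|^2+\sum_{j=1}^pP_\lambda(|\beta_j|).\tag{2}$$

Compared with Yu et al. (2020), we halve the loss, omit the intercept and use a common penalty.

There are three main contributions. First, we determine how many predictors the local solutions of (1) can use together. The worst case jumps from order $s$ to $\exp\{\Theta(\log^2s)\}$ exactly when convexity is lost, and we identify the leading constant for sufficiently concave SCAD and MCP penalties. Second, we show that the number of supports is $e^{O(s)}$, which is sharp. Third, we show that $N\asymp s^2$ is the sample size at which the sparse local solutions of (2) become confined to a small nonrandom set of predictors. None of these results needs a minimum signal strength or an incoherence condition.

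Section 2 states the assumptions and transforms the stationarity conditions. Section 3 presents the bounds and the confidence intervals, Section 4 gives the extremal examples, and Section 5 discusses what remains open. Proofs are in the supplementary material.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $A_{S,U}$ for a submatrix. Positive constants $c,C$ may change from line to line. They depend only on the quantities $P,\ell,L,r,K$ introduced below, and never on $p,N,s$ or $\lambda$.

## 2 Background and problem transformations

### 2.1 Stationary points and assumptions

Let $\Sigma=E[XX^T]$, $\beta^*=\Sigma^{-1}E[XY]$ and $\hat\Sigma=\mathbf X^T\mathbf X/N$. The negative gradients of the two losses are

$$g(\beta)=\Sigma(\beta^*-\beta),\qquad \hat g(\beta)=\mathbf X^T(\mathbf y-\mathbf X\beta)/N.$$

**Assumption 1.** $P_\lambda(t)=\lambda^2P(t/\lambda)$, where $P$ is nondecreasing, concave and continuously differentiable on $[0,\infty)$, with $P(0)=0$ and $P'(0)=1$. It is twice continuously differentiable except at finitely many knots.

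The LASSO has $P'=1$, MCP has $P'(t)=(1-t/a)_+$, and SCAD has $P'(t)=\min\{1,(a-t)_+/(a-1)\}$.

**Assumption 2.** The eigenvalues of $\Sigma$ lie in $[\ell,L]$, where $0<\ell<1<L$. For an integer $s\ge3$,

$$\sum_{j=1}^p\min\{1,(\beta_j^*/\lambda)^2\}\le s.$$

The last condition holds if $\beta^*$ has at most $s$ nonzero entries. It also holds for an arbitrary $\beta^*$ if $s\ge E[Y^2]/(\ell\lambda^2)$. No linear model is assumed.

Every local solution of (1) is *stationary*, meaning that

$$g_j(\beta)=\operatorname{sign}(\beta_j)P'_\lambda(|\beta_j|)\ \text{ if }\beta_j\ne0,\qquad |g_j(\beta)|\le\lambda\ \text{ if }\beta_j=0.\tag{3}$$

A stationary point with support $S$ is *$\nu$-regular* if:

- $|g_j(\beta)|\le\lambda-\nu$ for $j\notin S$;
- for $j\in S$, $|\beta_j|$ is at distance at least $\nu$ from zero and from the knots of $P_\lambda$;
- $Q=\Sigma_{S,S}+\operatorname{diag}(P_\lambda''(|\beta_j|))_{j\in S}\succeq\nu I$.

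It is *regular* if this holds for some $\nu>0$. A regular point is a strict local solution, and it falls under Case I of Yu et al. (2020). For (2), we use the same terms with $\hat g,\hat\Sigma,\hat Q$.

### 2.2 Transformation of the stationarity conditions

Dividing $Y$ and $\beta$ by $\lambda$ reduces everything to $\lambda=1$. We use this normalization in all constructions, lemmas and proofs. Define

$$\rho=\frac{\sqrt L-\sqrt\ell}{\sqrt L+\sqrt\ell}.$$

Fix $r\in(\rho,1)$, and put

$$q=\frac{r+r^{-1}}2,\quad \mu=\frac{(q+1)\ell-(q-1)L}2,\quad \delta=\frac\mu4,\quad\theta=\inf_{t\ge0}\{P'(t)+\delta t\}.$$

Since $1<q<(\rho+\rho^{-1})/2=(L+\ell)/(L-\ell)$, we have $0<\mu<\ell$. Also $0<\theta\le1$.

Let $b$ be the population LASSO solution with penalty $(\theta/8)\|\beta\|_1$, and let $I_0$ be its support. We measure every stationary point from $b$. Call $\Delta\in\mathbb R^p$ *admissible* for a symmetric matrix $A$ if, with $U=I_0\cup\operatorname{supp}\Delta$,

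$$\begin{aligned}|(A\Delta)_j|&\le2&&(j\in U),\\ \operatorname{sign}(\Delta_j)(A\Delta)_j&\le\delta|\Delta_j|-\theta/2&&(j\in U\setminus I_0).\end{aligned}\tag{4}$$

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*(a) We have $\|g(b)\|_\infty\le\theta/8$, $\|b-\beta^*\|\le C\sqrt s$ and $|I_0|\le k$, where $k=\lceil Cs\rceil$.*

*(b) Let $(h,A_0)$ be $(g,\Sigma)$ or $(\hat g,\hat\Sigma)$, and suppose $\|h(b)\|_\infty\le\theta/4$. Let $\beta$ satisfy (3), with $h$ in place of $g$, at every $j\in I_0\cup\operatorname{supp}\beta$. Then $\Delta=\beta-b$ is admissible for every $A$ with $\|(A-A_0)\Delta\|_\infty\le\theta/4$.*

## 3 Dimension-free bounds and confidence intervals

Assumptions 1 and 2 are in force throughout this section.

### 3.1 Predictors used by the population penalized parameters

Table 1 builds a set $J$ by repeated correlation screening.

**Table 1: Construction of the set $J$**

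| Step | Operation |
|---|---|
| 1 | Put $R_u=3\sqrt k\,r^u/\mu$. Let $T$ be the least positive integer with $2LR_T\le\theta/8$. |
| 2 | For $u=0,\dots,T-1$, let $I_{u+1}$ consist of all $j\notin I_0\cup\dots\cup I_u$ with $R_u\lVert\Sigma_{j,I_u}\rVert>\theta/(4T)$. |
| 3 | Return $J=I_0\cup\dots\cup I_T$. |

**Lemma 2.** *If $\Delta$ is admissible for $\Sigma$, then $\Delta_j=0$ and $|(\Sigma\Delta)_j|\le3\theta/8$ for every $j\notin J$.*

The proof uses exponential weights in the manner of Combes and Thomas (1973). The number $\rho$ is the decay rate that Demko, Moss and Smith (1984) found for inverses of tridiagonal matrices. Here the system is nonlinear and $\Sigma$ may be dense. The slope of the penalty at zero absorbs the interactions between nonadjacent layers $I_u$.

**Theorem 1.** *Problem (1) and its restriction to vectors supported on $J$ have the same stationary points and the same local solutions. Moreover,*

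$$|J|\le\exp\left\{\frac{\log^2s}{4\log(1/r)}+C\log s\log\log s\right\}.\tag{5}$$

Let $D(s)$ be the largest possible size of the union of the supports of all local solutions of (1). The maximum is over all $p$ and all distributions satisfying Assumption 2.

**Theorem 2.**

*(a) If $P(t)+\ell t^2/2$ is convex on $[0,\infty)$, then $s\le D(s)\le Cs$.*

*(b) Otherwise, $c\log^2s\le\log D(s)\le C\log^2s$ for all large $s$.*

*(c) If $P'(a)=0$ for some $a<1/\sqrt{\ell L}$, then*

$$\lim_{s\to\infty}\frac{\log D(s)}{\log^2s}=\left(4\log\frac{\sqrt L+\sqrt\ell}{\sqrt L-\sqrt\ell}\right)^{-1}.$$

*The lower bounds in (b) and (c) are attained by regular local solutions, in Gaussian linear models with unit-variance predictors and at most $s$ nonzero coefficients.*

Case (b) means $a\ell<1$ for MCP and $(a-1)\ell<1$ for SCAD. In that case, no set of size polynomial in $s$ can be guaranteed to contain all the supports.

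### 3.2 The number of population penalized parameters

Taking subsets of $J$ of size $O(s)$ would give $\exp\{O(s\log^2s)\}$ candidate supports. To remove the logarithms, we reveal each support in stages.

Say that a positive semidefinite matrix $A$ satisfies $\mathrm{SE}(m)$ if its principal submatrices of order at most $m$ have eigenvalues in $[\ell/2,2L]$. This implies $\|A_{V,U}\|\le2L$ whenever $|U|,|V|\le m$.

A *chain* for $A$, with level $\tau$ and budget $B$, consists of sets $I_0=U_0\subsetneq\dots\subsetneq U_n$, $n\ge0$, and a vector $x$ supported on $U_n$. Writing $V_u=U_u\setminus U_{u-1}$, we require

$$|A_{j,U_{u-1}}x_{U_{u-1}}|>\tau\quad(j\in V_u,\ 1\le u\le n),\qquad \|x\|^2+|I_0|+\sum_{u=1}^nu|V_u|\le B.\tag{6}$$

**Lemma 3.** *There is an integer $B=\lceil Ck\rceil$, independent of $m$, with the following property. Suppose $A$ satisfies $\mathrm{SE}(m)$, $\Delta$ is admissible for $A$, and $U=I_0\cup\operatorname{supp}\Delta$ has at most $m$ elements. Then $U$ is the final set of a chain with level $\theta/4$, budget $B$ and vector $\Delta$.*

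All chains below have this budget. Consider the following random search. Draw $Z\sim\mathcal N(0,I_p)$ and start from $U_0=I_0$. At step $u=1,\dots,B$, call $j\notin U_{u-1}$ a candidate if $|A_{j,U_{u-1}}Z_{U_{u-1}}|>\theta/16$. Form $U_u$ by adding each candidate independently with probability $2^{-u}$.

**Lemma 4.** *Let $A$ satisfy $\mathrm{SE}(m)$ with $m\ge CB$. The search visits the final set of any given chain of level $\theta/8$ with probability at least $e^{-CB}$. Consequently, there are at most $(B+1)e^{CB}$ such final sets.*

Revealing a set through a short list of candidates is the idea behind the container method of Kleitman and Winston (1982). Counting solutions through the success probability of a random search follows Paturi, Pudlák and Zane (1999).

For SCAD and MCP, the *pattern* of a vector records its support, its signs, and the piece of $P_\lambda$ containing each nonzero $|\beta_j|$. Within one pattern, (3) is a system of linear equations and inequalities. In particular, a regular solution is the only stationary point with its pattern.

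**Theorem 3.** *Every stationary point of (1) has at most $Cs$ nonzero entries, and the stationary points have at most $e^{Cs}$ distinct supports. For SCAD and MCP, they form a union of at most $e^{Cs}$ convex sets. In the case of Theorem 2(b), for all large $s$, some model has regular local solutions with $e^{cs}$ distinct supports.*

### 3.3 Local solutions of the SAA problem

**Assumption 3.** We have $p\ge2$, and the sub-Gaussian norms satisfy $\|Y-X^T\beta^*\|_{\psi_2}\le\sigma$ and $\|u^TX\|_{\psi_2}\le K\|u\|$ for all $u$.

When $p>N$, problem (2) can have dense local solutions that interpolate the data. We therefore consider *sparse* vectors, meaning those with at most $c_0N/\log p$ nonzero entries. We impose the usual conditions

$$N\ge C_0s\log p,\qquad\lambda\ge C_0\sigma\sqrt{\log p/N}.\tag{7}$$

**Theorem 4.** *There are constants $c_0,C_0$ such that, under Assumption 3 and (7), the following hold with probability at least $1-1/p$.*

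*(a) The sparse stationary points of (2) have at most $Cs$ nonzero entries each, and at most $e^{Cs}$ distinct supports.*

*(b) If also $N\ge C_0s^2$, these supports belong to a nonrandom family of at most $e^{Cs}$ subsets of $J$. Problem (2) and its restriction to $J$ then have the same sparse stationary points and the same sparse local solutions.*

Section 4.2 shows that the order $s^2$ in (b) cannot be lowered.

The count in (a) is constructive. Lemmas 1(b), 3 and 4 use only $\|\hat g(b)\|_\infty\le\theta/4$ and $|\operatorname{supp}b|\le k$, so $b$ may be replaced by a sample LASSO fit at level $\theta/4$. Suppose $\hat\Sigma$ satisfies $\mathrm{SE}(m)$ with $m\ge Ck$. With high probability, $e^{Ck}$ runs of the search then produce sets of size at most $B$ that contain every stationary support of size at most $m-k$. For SCAD and MCP, solving one linear system per pattern lists all regular solutions of that size in time $e^{Ck}\operatorname{poly}(N,p)$.

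### 3.4 Simultaneous confidence intervals

Let the penalty be SCAD or MCP, and fix $\nu>0$ and $\alpha\in(0,1)$. For a regular solution $\hat\beta$ of (2) with support $S$, let $\hat V$ be the sample covariance matrix of the vectors $\mathbf x_{i,S}(y_i-\mathbf x_i^T\hat\beta)$. Put $\hat\sigma_j^2=(\hat Q^{-1}\hat V\hat Q^{-1})_{jj}$.

Let $\hat n$ be one plus the sum of the support sizes of all sparse $(\nu/4)$-regular solutions of (2). Use the interval $\{0\}$ for $j\notin S$, and

$$\hat\beta_j\pm\hat z\,\hat\sigma_j/\sqrt N,\qquad\hat z=\Phi^{-1}\{1-\alpha/(2\hat n)\},\tag{8}$$

for $j\in S$, where $\Phi$ is the standard normal distribution function.

**Theorem 5.** *Consider a sequence of distributions satisfying Assumptions 2 and 3 and $\operatorname{Var}(Y\mid X)\ge\sigma_0^2>0$. Keep $\lambda,s,\ell,L,K,\sigma,\sigma_0$ fixed, and let $p\to\infty$ with $\log p=o(N)$. The following hold together with probability at least $1-\alpha-o(1)$.*

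*(a) For every sparse $\nu$-regular solution $\hat\beta$ of (2), problem (1) has exactly one local solution $\tilde\beta$ with the same pattern, and the intervals cover all $p$ coordinates of $\tilde\beta$.*

*(b) The critical value satisfies $\hat z\le C\sqrt{s+\log(1/\alpha)}$.*

The analyst may therefore choose among these solutions after seeing the data. If $E[Y^2]$ is bounded, no sparsity of $\beta^*$ or $\Sigma^{-1}$ is needed. Simultaneity as a protection against selection is the approach of Berk et al. (2013), and Zrnic and Fithian (2024) restrict it to plausible selections. What Theorem 4 adds is a dimension-free bound on the number of selections.

## 4 Extremal examples

### 4.1 Example 1: Tree-structured covariance

Call a pair $(t,v)$ *stable* in either of two cases: $t=0$ and $0<v<1$; or $t>0$ is not a knot, $v=P'(t)$ and $P''(t)>-\ell$. Take stable pairs $(t_-,v_-)$ and $(t_+,v_+)$ with

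$$t_-<t_+,\qquad\gamma=\frac{v_--v_+}{t_+-t_-}\in(\ell,L).\tag{9}$$

Put $\bar t=(t_++t_-)/2$, $\bar v=(v_++v_-)/2$, $w=(t_+-t_-)/2$, and

$$\zeta=\frac{(\gamma-\ell)(L-\gamma)w^2}{(\bar v+\ell\bar t)(\bar v+L\bar t)}.$$

Since $\bar t\ge w$ and $\bar v\ge\gamma w$, we have $0<\zeta<1$.

Let $m_0=\lceil\log s\rceil$. For $x\ge2m_0$, let $\kappa$ be the power of two with $m_0\le x/\kappa<2m_0$, and write $[x]=\kappa\lfloor x/\kappa\rfloor$. Define $n_0=[s]$, and $n_{u+1}=[\zeta n_u]$ for as long as $\zeta n_u\ge2m_0$. Let $F$ be the last index, and let $\kappa_u$ be the power of two used for $n_u$.

Form a rooted tree of depth $F$ in which each node at depth $u<F$ has $\kappa_u-1$ children. Each node $G$ at depth $u\le F$ is a separate group of $n_u$ predictors. On this group, take orthogonal $\pm1$ vectors $H_{G,0},\dots,H_{G,\kappa_u-1}$, where $H_{G,0}$ is all ones. They are obtained by repeating the entries of a Sylvester–Hadamard matrix, and are extended by zero outside $G$.

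Set $\beta^*=(\bar t+\bar v)H_{\mathrm{root},0}$. Define $\Sigma$ on mutually orthogonal invariant subspaces as follows.

1. The vector $H_{\mathrm{root},0}$ has eigenvalue $1$. For each leaf $G$, the vector $H_{G,1}$ has eigenvalue $\gamma$.
2. If $G'$ is the $i$th child of $G$, the plane spanned by $H_{G,i}$ and $H_{G',0}$ is invariant, and
$$\Sigma(wH_{G,i}+\bar tH_{G',0})=\gamma wH_{G,i}-\bar vH_{G',0}.\tag{10}$$
3. The remaining directions in each group $G$ share an eigenvalue $\chi_G$.

Finally, let $X\sim\mathcal N(0,\Sigma)$, and let $Y$ be $X^T\beta^*$ plus independent Gaussian noise.

**Lemma 5.** *For large $s$, such a $\Sigma$ exists with unit diagonal and eigenvalues in $[\ell,L]$. Each leaf has a regular local solution of (1) whose support meets that leaf and no other leaf. The logarithm of the number of leaves is $(1+o(1))\log^2s/\{2\log(1/\zeta)\}$.*

A solution follows one path down the tree. In each group, the choice of which half of the coefficients takes the value $t_+$ determines the child that becomes active.

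### 4.2 Example 2: Independent predictors

Suppose $P'(a)=0$ for some $a<1/\ell$, and put $t_0=(a+1/\ell)/2$. Let $p>s$, $X\sim\mathcal N(0,\ell I_p)$ and

$$Y=\lambda t_0(X_1+\dots+X_s)+\varepsilon,$$

where $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$. No population local solution uses a predictor $j>s$.

**Theorem 6.** *There are constants $c,C_0$ such that the following holds when (7) is satisfied and $N\le cs^2$. With probability at least $1-1/p$, every $j>s$ belongs to the support of a regular local solution of (2) with at most $s+1$ nonzero entries.*

## 5 Discussion

With a bounded spectrum, the local solutions of (1) are those of a regression whose size depends on $s$ and not on $p$. Their number is controlled in the sample as soon as $N\gtrsim s\log p$, while their location is controlled in general only when also $N\gtrsim s^2$.

The upper eigenvalue bound cannot simply be dropped. If $\Sigma=(I+\mathbf 1\mathbf 1^T)/2$ and $E[XY]=2\lambda\mathbf 1$, the effective sparsity is at most $4$. By symmetry, the LASSO solution nevertheless uses all $p$ predictors.

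Two questions remain open. Outside the range of Theorem 2(c), we determine the order of $\log D(s)$ in the non-convex case but not its leading constant. Also, Theorem 5 treats fixed $\lambda$ and solutions with an observable margin $\nu$. It does not cover Case II of Yu et al. (2020).

## Supplementary Material

We use three standard facts.

- **Šidák's (1967) inequality.** A centered Gaussian vector $(W_i)$ satisfies $\Pr(|W_i|\le a_i\text{ for all }i)\ge\prod_i\Pr(|W_i|\le a_i)$.
- **Bernstein's inequality** (Vershynin, 2018, Chapter 2). The average of $N$ independent copies of a variable with $\psi_1$ norm at most $\kappa$ deviates from its mean by more than $\epsilon$ with probability at most $2\exp\{-cN\min(\epsilon^2/\kappa^2,\epsilon/\kappa)\}$. Also $\|WW'\|_{\psi_1}\le\|W\|_{\psi_2}\|W'\|_{\psi_2}$.
- **Nets** (Vershynin, 2018, Chapter 4). The unit sphere of $\mathbb R^n$ has an $\epsilon$-net of size at most $(1+2/\epsilon)^n$. With Bernstein's inequality and Assumption 3, this gives
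$$\Pr\{\|(\hat\Sigma-\Sigma)_{S,S}\|>\ell/2\}\le2\cdot9^{|S|}e^{-cN}.\tag{11}$$

### A.1 Proof of Lemma 1

(a) The LASSO optimality conditions give $|g_j(b)|\le\theta/8$, with equality on $I_0$, and $b_jg_j(b)\ge0$. Let $d=\beta^*-b$ and $H=\{j:|\beta^*_j|>1\}$. Then $|H|\le s$ and $\|\beta^*_{H^c}\|\le\sqrt s$, so

$$\ell\|d\|^2\le d^Tg(b)\le\sum_{j\in H}|d_j|+\sum_{j\notin H}\beta^*_jg_j(b)\le(1+L)\sqrt s\,\|d\|.$$

Hence $\|d\|\le C\sqrt s$, and $(\theta/8)^2|I_0|\le\|g(b)\|^2\le L^2\|d\|^2\le Cs$.

(b) We have $A_0\Delta=h(b)-h(\beta)$, so $\|A\Delta+h(\beta)\|_\infty\le\theta/2$. The set $U$ equals $I_0\cup\operatorname{supp}\beta$, and $|h_j(\beta)|\le1$ on it. On $U\setminus I_0$ we have $\Delta_j=\beta_j$ and

$$\operatorname{sign}(\Delta_j)h_j(\beta)=P'(|\Delta_j|)\ge\theta-\delta|\Delta_j|.$$

Both parts of (4) follow. ∎

### A.2 Proof of Lemma 2

Put $O_0=\{1,\dots,p\}$ and $O_n=(I_0\cup\dots\cup I_{n-1})^c$. We prove by induction that

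$$\|\Delta_{O_n}\|\le R_n,\qquad n=0,\dots,T.\tag{12}$$

Fix $n$ and assume (12) for smaller indices. In particular, $\|\Delta_{I_u}\|\le R_u$ for $u<n$. Define $d_j=u$ for $j\in I_u$ with $u<n$, and $d_j=n$ for $j\in O_n$. Let

$$x_j=r^{-d_j}\Delta_j,\qquad\bar x_j=(-1)^{d_j}x_j,\qquad W=\sum_{j\notin I_0}r^{-2d_j}|\Delta_j|.$$

By (4),

$$\mathcal E:=\sum_jr^{-2d_j}\Delta_j(\Sigma\Delta)_j\le2\sqrt k\,\|x\|+\delta\|x\|^2-\frac\theta2W.\tag{13}$$

With $\omega=\log(1/r)$, the symmetry of $\Sigma$ gives

$$\mathcal E=\sum_{i,j}\Sigma_{ij}x_ix_j\cosh\{\omega(d_i-d_j)\}.$$

Compare this with

$$\mathcal E':=\frac{q+1}2x^T\Sigma x-\frac{q-1}2\bar x^T\Sigma\bar x\ge\mu\|x\|^2.\tag{14}$$

In $\mathcal E'$, the coefficient of $\Sigma_{ij}x_ix_j$ is $1$ when $d_i-d_j$ is even and $q=\cosh\omega$ when it is odd. The coefficients in $\mathcal E$ and $\mathcal E'$ therefore agree when $|d_i-d_j|\le1$. Otherwise their difference depends only on $|d_i-d_j|$ and lies in $[0,r^{-|d_i-d_j|}]$. Grouping the terms by layer gives

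$$|\mathcal E-\mathcal E'|\le2\sum_jr^{-2d_j}|\Delta_j|\sum_{u\le d_j-2}|\Sigma_{j,I_u}\Delta_{I_u}|.$$

If $u\le d_j-2$, then $j\notin I_0\cup\dots\cup I_{u+1}$. By Table 1, each inner term is at most $\theta/(4T)$. Thus $|\mathcal E-\mathcal E'|\le\theta W/2$.

Together with (13) and (14), this yields $(\mu-\delta)\|x\|^2\le2\sqrt k\|x\|$. Hence $\|x\|\le R_0$ and $\|\Delta_{O_n}\|\le r^nR_0$, which proves (12).

Now let $j\notin J$. Splitting $\Delta$ over $I_0,\dots,I_{T-1},O_T$ gives

$$|(\Sigma\Delta)_j|+\delta|\Delta_j|\le\theta/4+(L+\delta)R_T\le3\theta/8.$$

If $\Delta_j\ne0$, then (4) would make the left side at least $\theta/2$. ∎

### A.3 Proof of Theorem 1

Let $\beta$ be stationary for the full or the restricted problem. Since $I_0\subseteq J$, Lemma 1(b) applies in both cases. By Lemma 2, $\beta$ is supported on $J$, and $|g_j(\beta)|\le\theta/8+3\theta/8<1$ outside $J$. So $\beta$ is stationary for both problems.

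The strict inequality and $P'(0)=1$ also show that, near $\beta$, setting the coordinates outside $J$ to zero cannot increase the objective. The local solutions therefore agree as well.

For the size bound, note that $\sum_j\|\Sigma_{j,I_u}\|^2\le L^2|I_u|$. Hence

$$|I_{u+1}|\le(4TLR_u/\theta)^2|I_u|=e^{\Lambda-2u\omega}|I_u|,\qquad\Lambda=2\log(4TLR_0/\theta).$$

Here $T=O(\log s)$ and $\Lambda=\log s+O(\log\log s)$. Since $\sum_{u\ge0}(\Lambda-2u\omega)_+\le\Lambda+\Lambda^2/(4\omega)$,

$$|J|\le(T+1)k\exp\{\Lambda+\Lambda^2/(4\omega)\}.$$

This proves (5). ∎

### A.4 Proof of Lemma 3

By (4), $(\ell/2)\|\Delta\|^2\le2\sqrt k\|\Delta\|+\delta\|\Delta\|^2$. As $\delta\le\ell/4$, we get $\|\Delta\|\le8\sqrt k/\ell$. On $U\setminus I_0$ we have $\theta/2\le|(A\Delta)_j|+\delta|\Delta_j|$, so $|U\setminus I_0|\le Ck$.

Define the additive set function $\mathcal M(W)=|W|+\|\Delta_W\|^2$. We have shown that $\mathcal M(U\setminus I_0)\le Ck$.

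Given $U_{u-1}\ne U$, put

$$W=U\setminus U_{u-1},\qquad V_u=\{j\in W:|A_{j,U_{u-1}}\Delta_{U_{u-1}}|>\theta/4\},\qquad W'=W\setminus V_u.$$

For $j\in W'$, (4) implies

$$\operatorname{sign}(\Delta_j)A_{j,W}\Delta_W\le\delta|\Delta_j|-\theta/4.\tag{15}$$

Multiplying by $|\Delta_j|$ and summing over $W'$ gives

$$(\ell/2)\|\Delta_{W'}\|^2-2L\|\Delta_{W'}\|\|\Delta_{V_u}\|\le\delta\|\Delta_{W'}\|^2.$$

Hence $\|\Delta_{W'}\|\le(8L/\ell)\|\Delta_{V_u}\|$. Inequality (15) also gives $(\theta/4)\sqrt{|W'|}\le(2L+\delta)\|\Delta_W\|$. Therefore $\mathcal M(W')\le C\mathcal M(V_u)$.

It follows that $V_u$ is nonempty and $\mathcal M(W')\le\frac C{C+1}\mathcal M(W)$. Set $U_u=U_{u-1}\cup V_u$ and continue until $U$ is reached. By the geometric decay,

$$\sum_uu|V_u|=\sum_{u\ge0}|U\setminus U_u|\le Ck.$$

This proves (6). ∎

### A.5 Proof of Lemma 4

Fix a chain with final set $U$ and vector $x$, viewed in $\mathbb R^U$. Its length and $|U|$ are at most $B$. Let $\mathcal K\subseteq\mathbb R^U$ be the intersection of the slabs

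$$|z_j|\le1\quad(j\in U),\qquad|A_{j,U_{u-1}}z_{U_{u-1}}|\le\theta/16\quad(j\in V_u,\ u\ge1).$$

There are at most $2B$ slabs. Each has standard Gaussian measure at least $c$, because $\|A_{j,U_{u-1}}\|\le2L$. By Šidák's inequality, $\Pr(Z_U\in\mathcal K)\ge c^{2B}$. Since $\mathcal K$ is symmetric, the usual Gaussian shift argument gives

$$\Pr(Z_U\in x+\mathcal K)=e^{-\|x\|^2/2}E[\cosh(x^TZ_U)\mathbb 1_{\{Z_U\in\mathcal K\}}]\ge e^{-CB}.$$

Condition on a value of $Z$ in this event. Then $\|Z_U\|\le2\sqrt B$. If the search has followed the chain through step $u-1$, every element of $V_u$ is a candidate at step $u$.

At that step, any $n'\le m$ candidates satisfy $n'(\theta/16)^2\le16L^2B$. Put $n_*=(64L/\theta)^2B$. When $m\ge n_*+1$, there are thus at most $n_*$ candidates. The search follows the entire chain with conditional probability at least

$$\prod_u2^{-u|V_u|}(1-2^{-u})^{n_*}\ge2^{-B}4^{-n_*}.$$

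This proves the probability bound. One run visits at most $B+1$ sets, so summing the probabilities over all final sets gives the count. ∎

### A.6 Proof of Lemma 5

Write (10) as $\Sigma\xi=\eta$, with $G$ at depth $u$. Since $n_{u+1}\le\zeta n_u$,

$$\langle\eta-\ell\xi,L\xi-\eta\rangle=(\gamma-\ell)(L-\gamma)w^2n_u-(\bar v+\ell\bar t)(\bar v+L\bar t)n_{u+1}\ge0.$$

Equivalently, $\|\eta-\frac{L+\ell}2\xi\|\le\frac{L-\ell}2\|\xi\|$. So $\xi$ is mapped to $\eta$ by $\frac{L+\ell}2I+c'\mathcal R$, for some reflection $\mathcal R$ of the plane and some $0\le c'\le\frac{L-\ell}2$. This map is symmetric with eigenvalues in $[\ell,L]$.

For $j\in G$,

$$\Sigma_{jj}=\chi_G+\frac1{n_u}\sum_i\left(\frac{H_{G,i}^T\Sigma H_{G,i}}{n_u}-\chi_G\right).$$

The sum runs over the vectors used in items 1 and 2, of which there are at most $\kappa_u\le n_u/m_0$. The expression does not depend on $j$. It equals one for a value $\chi_G=1+O(1/m_0)$, which lies in $[\ell,L]$ for large $s$.

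Fix a path from the root to a leaf. For $G$ on the path, let $i_G$ be the index of the next child, with $i_G=1$ at the leaf. Define

$$\beta=\sum_{G\text{ on the path}}(\bar tH_{G,0}+wH_{G,i_G}).$$

Then $\beta-\beta^*$ is the sum of $-\bar vH_{\mathrm{root},0}$, the vectors $\xi$ of the edges on the path, and $wH_{\mathrm{leaf},1}$. Therefore

$$g(\beta)=\sum_{G\text{ on the path}}(\bar vH_{G,0}-\gamma wH_{G,i_G}).$$

On the path, each pair $(\beta_j,g_j(\beta))$ equals $(t_+,v_+)$ or $(t_-,v_-)$. Off the path it equals $(0,0)$. Stability and $\Sigma\succeq\ell I$ show that $\beta$ is regular. Its support contains at least half of the chosen leaf and misses the other leaves.

Finally, $(1-1/m_0)x\le[x]\le x$ and $F=O(m_0)$, so $cs\zeta^u\le n_u\le s\zeta^u$. The stopping rule gives $F=\log s/\log(1/\zeta)+O(\log\log s)$. Also $n_u/(4m_0)\le\kappa_u-1\le n_u$. The logarithm of the number of leaves is thus

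$$\sum_{u<F}\log(\kappa_u-1)=\frac{\log^2s}{2\log(1/\zeta)}+O(\log s\log\log s).\qquad∎$$

### A.7 Proofs of Theorems 2 and 3

*Upper bounds in Theorem 3.* The matrix $\Sigma$ satisfies $\mathrm{SE}(m)$ for every $m$. By Lemmas 1, 3 and 4, each stationary support is a subset of one of at most $(B+1)e^{CB}$ sets of size at most $B=O(s)$. For SCAD and MCP, each support carries at most $6^B$ patterns, and the stationary points with one pattern form a convex set.

*Theorem 2(a).* The objective is convex, so its local solutions form a convex set. A convex set that is covered by finitely many hyperplanes lies in one of them. Hence some solution has the union of all the supports as its support, and $D(s)\le Cs$. For the lower bound, take $\Sigma=I_s$ and $\beta^*_j=2$ for all $j$. Then (3) allows no zero coordinate.

*Theorem 2(b).* The upper bound is Theorem 1. For the lower bound, by Lemma 5 it suffices to find stable pairs satisfying (9).

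The function $\phi(t)=P'(t)+\ell t$ is positive, starts at $1$ and tends to infinity. By hypothesis, $\phi(t_1)>\phi(t_2)$ for some $t_1<t_2$. By Sard's theorem, choose $y\in(\phi(t_2),\phi(t_1))$, $y\ne1$, that is neither a critical value nor a value at a knot.

Let $t_+$ be the largest root of $\phi=y$, and let $v_+=P'(t_+)$. Then $t_+>t_2$ and $\phi'(t_+)>0$. If $y<1$, take $(t_-,v_-)=(0,y)$. If $y>1$, let $t_-$ be the smallest root and $v_-=P'(t_-)$; then $0<t_-<t_1$ and $\phi'(t_-)>0$. Both pairs are stable, and $\gamma=\ell$. Decreasing $t_+$ slightly, with $v_+=P'(t_+)$, preserves stability and moves $\gamma$ into $(\ell,L)$.

*Theorem 2(c).* Letting $r\downarrow\rho$ in Theorem 1 bounds the upper limit by $1/\{4\log(1/\rho)\}$. For the lower limit, take

$$\gamma=\sqrt{\ell L},\qquad t_+\in(a,1/\gamma),\qquad v_+=t_-=0,\qquad v_-=\gamma t_+.$$

These pairs are stable, $\bar t=w$ and $\bar v=\gamma w$. Hence

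$$\zeta=\frac{(\gamma-\ell)(L-\gamma)}{(\gamma+\ell)(\gamma+L)}=\rho^2,$$

and Lemma 5 gives the matching bound.

*Lower bound in Theorem 3.* Fix $s_0$ for which Example 1 exists and has at least two leaves. A direct sum of $\lfloor s/s_0\rfloor$ copies has regular local solutions with at least $2^{\lfloor s/s_0\rfloor}$ distinct supports. ∎

### A.8 Proof of Theorem 4

Let $m=2c_0N/\log p$. Choose $c_0$ small and then $C_0$ large. By (11) and a union bound, $\hat\Sigma$ satisfies $\mathrm{SE}(m)$ except with probability $2(9p)^me^{-cN}\le1/(3p)$.

By Lemma 1(a), $\|Y-X^Tb\|_{\psi_2}\le\sigma+C\sqrt s$. Bernstein's inequality and (7) give $\|\hat g(b)-g(b)\|_\infty\le\theta/8$, except with probability

$$2p\exp\{-cN/(\sigma^2+s)\}\le1/(3p).$$

Work on these two events. By (7), $m\ge\max(2k,CB)$. Lemmas 1(b), 3 and 4 applied to $\hat\Sigma$ prove (a).

For (b), let $\mathcal F$ be the nonrandom family of final sets of chains for $\Sigma$ with level $\theta/8$. By Lemma 4, $|\mathcal F|\le e^{Cs}$. Bernstein's inequality on $1/2$-nets gives

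$$\|(\hat\Sigma-\Sigma)_{j,U}\|\le\frac\theta{8\sqrt B}\qquad\text{for all }j\le p,\ U\in\mathcal F,\tag{16}$$

except with probability $2p|\mathcal F|5^Be^{-cN/B}$. This is at most $1/(3p)$, because $2N\ge C_0s(s+\log p)$.

Let $\beta$ be a sparse stationary point of (2) or of its restriction to $J$, and put $\Delta=\beta-b$. Lemmas 1(b) and 3 give a chain $U_0,\dots,U_n$ for $\hat\Sigma$, with level $\theta/4$ and vector $\Delta$. In particular, $\|\Delta\|\le\sqrt B$.

We claim that every $U_u$ lies in $\mathcal F$. This is clear for $U_0$. Suppose it holds for $U_0,\dots,U_{u-1}$. By (16), replacing $\hat\Sigma$ with $\Sigma$ changes each quantity tested in the first $u$ steps of (6) by at most $\theta/8$. So $U_0,\dots,U_u$, with vector $\Delta_{U_u}$, is a chain for $\Sigma$ with level $\theta/8$. This proves the claim.

Thus $\operatorname{supp}\beta\subseteq U_n\in\mathcal F$, and (16) gives $\|(\hat\Sigma-\Sigma)\Delta\|_\infty\le\theta/8$. By Lemma 1(b), $\Delta$ is admissible for $\Sigma$. By Lemma 2, $\beta$ is supported on $J$, and outside $J$,

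$$|\hat g_j(\beta)|\le\theta/4+\theta/8+3\theta/8<1.$$

The argument of Section A.3 completes the proof. ∎

### A.9 Proof of Theorem 5

The conditions of Theorem 4(b) hold for large $N$, and $|J|=O(1)$. Let $\mathcal B$ be the set of vectors supported on $J$ and within distance $\sqrt B$ of $b$. It contains all stationary points of (1). With probability tending to one, it also contains all sparse stationary points of (2).

Bernstein's inequality gives $\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|=o_p(1)$ and $\|\hat g(b)-g(b)\|_\infty=o_p(1)$. Hence $\sup_{\mathcal B}\|\hat g-g\|_\infty=o_p(1)$.

Let $\hat\beta$ be sparse and $\nu$-regular with support $S$. The population matrix of its pattern satisfies $Q\succeq(\nu-o_p(1))I$. Define a vector supported on $S$ by

$$\tilde\beta_S=\hat\beta_S-Q^{-1}\{\hat g(\hat\beta)-g(\hat\beta)\}_S.$$

Uniformly in $\hat\beta$, both $\|\tilde\beta-\hat\beta\|$ and $\|g(\tilde\beta)-\hat g(\hat\beta)\|_\infty$ are $o_p(1)$. So, with probability tending to one, the pattern is preserved. Since $P'$ is affine on each piece, $\tilde\beta$ then solves the equations in (3) exactly and is $(\nu/2)$-regular. It is therefore unique in its pattern.

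Conversely, by the same argument, each $(\nu/2)$-regular solution $\tilde\beta$ of (1) yields a sparse $(\nu/4)$-regular solution of (2) with the same pattern, namely

$$\hat\beta_S=\tilde\beta_S+\hat Q^{-1}\{\hat g(\tilde\beta)-g(\tilde\beta)\}_S.\tag{17}$$

Let $n$ be the number of pairs $(\tilde\beta,j)$ in which $\tilde\beta$ is $(\nu/2)$-regular and $j\in\operatorname{supp}\tilde\beta$. This number is nonrandom, it is bounded by Theorem 3, and $\Pr(\hat n\ge n)\to1$.

For each such pair, (17) gives

$$\sqrt N(\hat\beta_j-\tilde\beta_j)=N^{-1/2}\sum_{i=1}^N(\psi_i-E\psi_i)+o_p(1),$$

where the $\psi_i$ are independent copies of $\psi=(Q^{-1}X_S)_j(Y-X^T\tilde\beta)$. The variable $\psi$ has bounded $\psi_1$ norm. Conditioning on $X$ shows that $\operatorname{Var}\psi\ge\sigma_0^2\ell/\|Q\|^2$, which is bounded away from zero.

The law of large numbers and $\|\hat\beta-\tilde\beta\|=o_p(1)$ give $\hat\sigma_j^2-\operatorname{Var}\psi=o_p(1)$. By Lyapunov's theorem, $\sqrt N(\hat\beta_j-\tilde\beta_j)/\hat\sigma_j$ is asymptotically standard normal. Bonferroni's inequality over the $n$ nonrandom pairs proves (a).

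By Theorem 4(a) and uniqueness within patterns, $\hat n\le e^{Cs}$ with probability tending to one. This proves (b). ∎

### A.10 Proof of Theorem 6

Fix $j>s$ and $\epsilon=\frac12\min(t_0-a,1-\ell t_0)$. It suffices to construct the solution with failure probability at most $p^{-2}$.

Condition on the column $\mathbf X_j$, and rotate $\mathbb R^N$ so that this column is a positive multiple of the first coordinate vector. The other columns and the noise keep their joint distribution. Let $\xi_i$ be the first entry of $\mathbf X_i$, and let $\xi_0$ be the first entry of the noise. Put $S=\{i\le s:\xi_i\le0\}$, and let $\hat\beta$ be the least squares fit on $S\cup\{j\}$.

The coefficient $\hat\beta_j$ fits the first observation exactly. So $\hat\beta_S$ and the residuals come from the other $N-1$ observations, which are independent of $S$. Condition on $S$. On these observations, $\mathbf e=\mathbf y-t_0\mathbf X_S\mathbf 1$ is independent of $\mathbf X_S$ and has independent centered normal entries of variance at most $Cs+\sigma^2$.

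By (11) and the conditional normality of least squares estimates,

$$\|\hat\beta_S-t_0\mathbf 1\|_\infty\le\epsilon\tag{18}$$

except with probability $Cp\exp\{-cN/(s+\sigma^2)\}$.

For $i\notin S\cup\{j\}$, we have $N\hat g_i(\hat\beta)=\mathbf X_i^T\Pi\mathbf e$ on the same observations, where $\Pi$ projects orthogonally to the columns of $\mathbf X_S$. Given $\mathbf X_S$, this is distributed as a sum of $N-1-|S|$ independent products of two normal variables. Each product has mean $\ell t_0$ if $i\le s$, and mean zero otherwise. By Bernstein's inequality, with a failure probability of the same form,

$$|\hat g_i(\hat\beta)|\le\ell t_0+\epsilon<1\qquad\text{for all }i\notin S\cup\{j\}.\tag{19}$$

The first observation and (18) give

$$\|\mathbf X_j\|\hat\beta_j=t_0\sum_{i=1}^s\xi_i^+-\sum_{i\in S}\xi_i(\hat\beta_i-t_0)+\xi_0\ \ge\ \sum_{i=1}^s(t_0\xi_i^+-\epsilon\xi_i^-)+\xi_0.$$

The summands on the right are independent and sub-Gaussian with a common positive mean. Their sum is at least $c_1s$, except with probability $e^{-c_2s}$. Also $|\xi_0|\le\sqrt N$ and $\|\mathbf X_j\|\le2\sqrt N$, except with probability $C\exp\{-cN/(1+\sigma^2)\}$. When $N/s^2$ is below a small enough constant, these bounds yield

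$$\hat\beta_j\ge\frac{c_1s}{2\sqrt N}-\frac12>a.$$

The conditions $C_0s\log p\le N\le s^2$ imply $s\ge C_0\log p$. Together with (7), this makes the total failure probability at most $p^{-2}$ for large $C_0$.

All nonzero coefficients of $\hat\beta$ exceed $a$, where the penalty is constant. The selected Gram matrix is positive definite almost surely, and (19) holds off the support. Hence $\hat\beta$ is a regular local solution whose support contains $j$. ∎
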